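# A SHORT PROOF OF LOCAL CONVERGENCE FOR A SECOND DERIVATIVE SQP METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gould and Robinson [*SIAM J. Optim.*, 20 (2010), pp. 2049–2079] showed that their nonmonotone SQP method converges superlinearly near a minimizer satisfying the strong second-order sufficient conditions, and quadratically if the second derivatives are Lipschitz continuous. They assume a sufficiently large fixed penalty parameter, bounded and uniformly positive-definite predictor matrices, and exact Hessians formed from first-order accurate multipliers. We give a short, self-contained proof under the same assumptions. It uses one linear system, one inequality for the penalty model, and Taylor's theorem. Both of their accelerator steps are covered. The inequality constrained step is taken, as in their theorem, to be a (local) solution of least norm. Its multipliers need not be unique, and for convergence of the dual iterates we select those of least norm; we show that some selection rule is necessary.

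**Key words.** nonlinear programming, sequential quadratic programming, ℓ₁-penalty function, nonmonotone methods, local convergence

**AMS subject classifications.** 49M37, 65K05, 90C30, 90C55

## 1. Introduction.

In [9, 10], Gould and Robinson developed a trust-region method for the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c(x)\ge 0, \tag{NP}$$

in which $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable. Progress is measured by the penalty function

$$\phi(x)=f(x)+\sigma\|[c(x)]^-\|_1,$$

where $\sigma>0$ and $[v]^-=\min(0,v)$ componentwise. Each iteration computes a *predictor* step from a convex quadratic program (QP) and improves it with an *accelerator* step that uses second derivatives. The main results of [10], Theorems 3.12 and 3.14, establish fast local convergence for two choices of accelerator. The purpose of this paper is to prove these theorems more simply.

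The proof in [10] has four parts. Uniform bounds on KKT matrices come from compactness arguments and continuous null-space bases. The active set is identified by a contraction argument of S. M. Robinson [15]. Descent properties are derived from an angle condition and a division of the constraints into four types. Finally, acceptance of the steps by the merit function is quoted from Conn, Gould, and Toint [3, section 15.3.2.3].

We start instead from the step that each subproblem ought to produce, which solves a linear system. About this step the penalty model is exactly a piecewise linear function plus a quadratic form, and the first term dominates any negative curvature in the second. The resulting inequality, (3.6) below, does all of the following:

- it identifies the predictor step and its active set;
- it shows that the Newton step is at least as good as the Cauchy step;
- it shows that the descent constraint neither excludes the Newton step nor creates other solutions nearby;
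- it bounds the predicted decrease from below, so that step acceptance follows from Taylor's theorem.

No result from [3], [9], or [10] is used.

The tools are classical. Convexifying a Hessian by a multiple of $A^TA$ goes back to Finsler [5] and Debreu [4]. Our growth estimate is a model version of the second-order sufficiency argument for exact penalty functions; see Han and Mangasarian [12] and Fletcher [6]. Newton's method for such composite functions was analyzed by Womersley [17] and by Burke and Engle [1], the latter showing that the Newton step is a strong local minimizer of the model. The idea that two full SQP steps reduce an exact penalty function is due to Chamberlain, Powell, Lemaréchal, and Pedersen [2]. Our contribution is to reduce the analysis of the method of [10] to one uniform estimate of this kind.

Section 2 states the algorithm. Section 3 develops the estimates and ends with the two convergence theorems, and section 4 comments on related methods.

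**Notation.** We write $g$ for the gradient of $f$, $J$ for the Jacobian of $c$, and $\mathcal L(x,y)=f(x)-y^Tc(x)$ for the Lagrangian. The values of $f,g,c,J$ at $x_k$ are $f_k,g_k,c_k,J_k$. An unmarked norm is the two-norm. For a solution $(x^*,y^*)$ of (NP), we set

$$\mathcal A=\{i:c_i(x^*)=0\},\qquad \mathcal I=\{i:c_i(x^*)>0\},\qquad f^*=f(x^*),\qquad e_k=\|x_k-x^*\|.$$

An index set used as a subscript selects rows. We abbreviate $A_k=J_{\mathcal A}(x_k)$ and $A_*=J_{\mathcal A}(x^*)$; terms involving these matrices are absent if $\mathcal A$ is empty.

## 2. The algorithm.

Iteration $k$ uses two symmetric matrices, $B_k\succ0$ and $H_k$. Throughout, the letter $W$ stands for either $B$ or $H$. The corresponding model of $\phi$ and its decrease are

$$M_k^W(s)=f_k+g_k^Ts+\tfrac12s^TW_ks+\sigma\|[c_k+J_ks]^-\|_1,\qquad \Delta M_k^W(s)=\phi(x_k)-M_k^W(s).$$

The predictor step $s_k^{\rm P}$ is the unique minimizer of $M_k^B(s)$ subject to $\|s\|_\infty\le\Delta_k^{\rm P}$. The Cauchy step $s_k^{\rm CP}$ minimizes $M_k^H$ on the segment from $0$ to $s_k^{\rm P}$.

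The accelerator step $s_k^{\rm A}$ solves one of two subproblems. The first is

$$\begin{array}{ll}\underset{s}{\text{minimize}}&(g_k+H_ks_k^{\rm P})^Ts+\tfrac12s^TH_ks\\ \text{subject to}&[J_ks]_{\mathcal A(s_k^{\rm P})}=0,\quad\|s\|\le\Delta_k^{\rm A},\end{array}\tag{EQP}$$

where $\mathcal A(s_k^{\rm P})=\{i:[c_k+J_ks_k^{\rm P}]_i\le0\}$. It gives the candidate $\hat s_k=s_k^{\rm P}+s_k^{\rm A}$. The second is

$$\begin{array}{ll}\underset{s}{\text{minimize}}&M_k^H(s_k^{\rm CP}+s)\\ \text{subject to}&[c_k+J_k(s_k^{\rm CP}+s)]_{\mathcal S_k}\ge0,\quad p_k^Ts\le0,\quad\|s\|_\infty\le\Delta_k^{\rm A},\end{array}\tag{EIQP}$$

where

$$\mathcal S_k=\{i:[c_k+J_ks_k^{\rm CP}]_i\ge0\},\qquad p_k=g_k+H_ks_k^{\rm CP}+\sigma J_k^Tz_k,$$

and $[z_k]_i$ is $0$ for $i\in\mathcal S_k$ and $-1$ otherwise. It gives the candidate $\hat s_k=s_k^{\rm CP}+s_k^{\rm A}$. The inequality $p_k^Ts\le0$ is the *descent constraint*. The method is designed not to need global minimizers of indefinite QPs, so a *solution* of (EIQP) means a local minimizer. Our proof applies equally if it means a first-order point. In both cases the trial step is

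$$s_k=\begin{cases}\hat s_k&\text{if }\Delta M_k^H(\hat s_k)\ge\eta\,\Delta M_k^H(s_k^{\rm CP}),\\ s_k^{\rm CP}&\text{otherwise.}\end{cases}\tag{2.1}$$

The vectors $y_k^{\rm P},y_k^{\rm A}\in\mathbb R^m$ hold the multipliers of the linearized constraints in the predictor and accelerator subproblems. They refer to the usual smooth form, in which each penalized constraint is relaxed by a nonnegative elastic variable of cost $\sigma$. Constraints absent from (EQP) receive the multiplier zero.

We now state [10, Algorithm 2.1]. Its "successful" and "very successful" cases are merged, since the only feature of their radius updates that we need is a common lower bound.

**ALGORITHM 2.1.** Fix $\eta,\eta_s,\eta_c\in(0,1)$, $\Delta_{\rm R}>0$, $\tau_f\ge1$, and an integer $\mathit{max\_fails}\ge1$. Start from $(x_0,y_0)$ with positive radii and $\mathit{fails}=0$. For $k=0,1,\dots$:

1. Choose $B_k$ and compute $s_k^{\rm P}$. Choose a multiplier estimate $y_k^{\rm F}$ and the matrix $H_k$. Compute $s_k^{\rm CP}$, $(s_k^{\rm A},y_k^{\rm A})$, and $s_k$.
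2. With $j=k-\mathit{fails}$, set
$$r_k=\frac{\phi(x_j)-\phi(x_k+s_k)}{\Delta M_j^H(s_j)}.\tag{2.2}$$
3. Apply the first of the following cases that holds.
   - *Success:* $r_k\ge\eta_s$. Set $x_{k+1}=x_k+s_k$, $y_{k+1}=y_k^{\rm A}$, and $\mathit{fails}=0$, and choose $\Delta_{k+1}^{\rm P}\ge\Delta_{\rm R}$.
   - *Tolerated failure:* $\mathit{fails}\le\mathit{max\_fails}$. Set $x_{k+1}=x_k+s_k$, choose $y_{k+1}\in\{y_k^{\rm A},y_k\}$ and $\Delta_{k+1}^{\rm P}\in\{\Delta_k^{\rm P},\eta_c\Delta_k^{\rm P}\}$, and increase $\mathit{fails}$ by one.
   - *Reversion:* otherwise. Set $(x_{k+1},y_{k+1})=(x_j,y_j)$, $\Delta_{k+1}^{\rm P}=\eta_c\Delta_j^{\rm P}$, and $\mathit{fails}=0$.
4. Set $\Delta_{k+1}^{\rm A}=\tau_f\Delta_{k+1}^{\rm P}$.

The listing in [10] does not assign $y_{k+1}$ after a tolerated failure, so we allow both natural choices. If $s_k=0$ and $\mathit{fails}=0$, we read the ratio $0/0$ as $1$; in our setting this happens only when $x_k=x^*$. The accelerator is optional in [10], and it may be omitted before the iteration $k_0$ of the theorems below.

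## 3. Local convergence.

The hypotheses of [10, Theorems 3.12 and 3.14] are collected in the following assumption, which is in force throughout this section. We call iteration $k$ *$\varepsilon$-local* if

$$e_k<\varepsilon\quad\text{and}\quad\Delta_k^{\rm A}\ge\Delta_k^{\rm P}\ge\eta_c\Delta_{\rm R}.$$

*Assumption* 3.1.

(a) The pair $(x^*,y^*)$ satisfies the strong second-order sufficient conditions. That is, $c(x^*)\ge0$, $\nabla_x\mathcal L(x^*,y^*)=0$, $y^*_{\mathcal I}=0$, $y^*_{\mathcal A}>0$, the matrix $A_*$ has full row rank, and $H_*=\nabla_{xx}\mathcal L(x^*,y^*)$ is positive definite on the null space of $A_*$.

(b) The penalty parameter is fixed and satisfies $\sigma>\|y^*\|_\infty$.

(c) There are constants $\lambda_B,b_B>0$ such that $\lambda_BI\preceq B_k\preceq b_BI$ for all $k$.

(d) $H_k=\nabla_{xx}\mathcal L(x_k,y_k^{\rm F})$, and there are constants $C_F,\varepsilon_F>0$ such that $\|y_k^{\rm F}-y^*\|\le C_Fe_k$ at every $\varepsilon_F$-local iteration.

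A statement holds *locally* if, for some $\varepsilon>0$, it holds at every $\varepsilon$-local iteration. The symbols $O(\cdot)$ and $o(\cdot)$ refer to such iterations as $e_k\to0$. All thresholds and bounds are uniform: they depend on the problem, the algorithm parameters, and the constants in Assumption 3.1, but not on $k$ or on the run. By *the Lipschitz case* we mean that $\nabla_{xx}\mathcal L$ is Lipschitz continuous near $(x^*,y^*)$.

### 3.1. Steps on the optimal active set.

If $\mathcal A$ were known, a step and multipliers could be computed from

$$g_k+W_kd=A_k^T\pi,\qquad[c_k]_{\mathcal A}+A_kd=0.\tag{3.1}$$

For $W=H$ this gives the Newton step. The first lemma is the standard error estimate for this system, carried out for both matrices at once.

**LEMMA 3.1.** *There are constants $\rho,\lambda>0$ such that, locally and for $W\in\{B,H\}$,*

$$u^TW_ku+\rho\|A_ku\|^2\ge\lambda\|u\|^2\quad\text{for all }u\in\mathbb R^n,\tag{3.2}$$

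*$A_k$ has full row rank, and* (3.1) *has a unique solution $(d_k^W,\pi_k^W)$. The error*

$$E_k^W=\|x_k+d_k^W-x^*\|+\|\pi_k^W-y^*_{\mathcal A}\|$$

*satisfies $E_k^B=O(e_k)$ and $E_k^H=o(e_k)$, with $E_k^H=O(e_k^2)$ in the Lipschitz case. In particular, $d_k^W=O(e_k)$.*

*Proof.* The matrix $H_*+\rho A_*^TA_*$ is positive definite for some $\rho>0$. Otherwise there would be unit vectors $u_j$ with $u_j^TH_*u_j+j\|A_*u_j\|^2\le0$ for $j=1,2,\dots$, and a limit point $u$ would satisfy $A_*u=0$ and $u^TH_*u\le0$, contrary to (a). Since $H_k-H_*=o(1)$ and $A_k-A_*=o(1)$, we obtain the rank statement and (3.2) for $W=H$. For $W=B$ it suffices to take $\lambda\le\lambda_B$.

Put $h=x_k-x^*$. In the unknowns $\xi=h+d$ and $\zeta=\pi-y^*_{\mathcal A}$, system (3.1) reads $W_k\xi-A_k^T\zeta=a$ and $A_k\xi=b$, where

$$a=W_kh-\nabla_x\mathcal L(x_k,y^*)=\int_0^1\big[W_k-\nabla_{xx}\mathcal L(x^*+\tau h,y^*)\big]h\,d\tau\tag{3.3}$$

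and $b=A_kh-[c_k]_{\mathcal A}=O(e_k^2)$. With $G=W_k+\rho A_k^TA_k$ and $\bar a=a+\rho A_k^Tb$, this is equivalent to

$$A_kG^{-1}A_k^T\zeta=b-A_kG^{-1}\bar a,\qquad\xi=G^{-1}(\bar a+A_k^T\zeta).$$

The matrices $G$ and $G^{-1}$ are bounded, and $A_kG^{-1}A_k^T\succeq A_kA_k^T/\|G\|$ is uniformly positive definite. Hence there is a unique solution, and $E_k^W=O(\|a\|+\|b\|)$. Finally, the bracket in (3.3) is $O(1)$ for $W=B$. For $W=H$ it is $o(1)$ by (d), and $O(e_k)$ in the Lipschitz case. ∎

### 3.2. Local growth properties.

The next lemma is the center of the proof. The radius $\nu$ in it does not shrink with $e_k$.

**LEMMA 3.2.** *There is a constant $\nu>0$ for which the following holds locally. Let $W\in\{B,H\}$, write $(d,\pi)=(d_k^W,\pi_k^W)$, and define*

$$\ell(u)=\pi^TA_ku+\sigma\|[A_ku]^-\|_1.$$

*Then, whenever $\|u\|\le\nu$,*

$$[c_k+J_k(d+u)]_{\mathcal A}=A_ku,\qquad[c_k+J_k(d+u)]_{\mathcal I}>0,\tag{3.4}$$

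$$M_k^W(d+u)=M_k^W(d)+\ell(u)+\tfrac12u^TW_ku,\tag{3.5}$$

$$\ell(u)+u^TW_ku\ge\lambda\|u\|^2,\tag{3.6}$$

$$M_k^W(d+u)\ge M_k^W(d)+\tfrac12\lambda\|u\|^2.\tag{3.7}$$

*Proof.* By (a), (b), and Lemma 3.1, there is a constant $\kappa>0$ such that locally $\kappa\le\pi_i\le\sigma-\kappa$ for all $i\in\mathcal A$. Choose $\nu$ so that $[c(x^*)+J(x^*)u]_{\mathcal I}>0$ and $\rho\|A_*u\|<\kappa$ on the closed ball $\|u\|\le\nu$. By continuity and $d=O(e_k)$, the inequality in (3.4) and the bound $\rho\|A_ku\|\le\kappa$ hold locally on the whole ball. The equality in (3.4) comes from (3.1). Expanding $M_k^W$ about $d$, and using (3.4) and $g_k+W_kd=A_k^T\pi$, gives (3.5).

Let $v=A_ku$. Component $i$ contributes $\pi_i|v_i|$ to $\ell(u)$ if $v_i\ge0$, and $(\sigma-\pi_i)|v_i|$ if $v_i<0$. Therefore

$$\ell(u)\ge\kappa\|v\|_1\ge\kappa\|v\|\ge\rho\|v\|^2,$$

and (3.6) follows from (3.2). Since $\ell(u)\ge0$, (3.5) and (3.6) imply (3.7). ∎

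Taking $W=B$ identifies the predictor step.

**LEMMA 3.3.** *Locally, $s_k^{\rm P}=d_k^B$, $\mathcal A(s_k^{\rm P})=\mathcal A$, and $s_k^{\rm CP}=O(e_k)$.*

*Proof.* By (3.7), $d_k^B$ is a local minimizer of the strictly convex function $M_k^B$, and hence its global minimizer. It lies strictly inside the trust region, because $d_k^B=O(e_k)$ and $\Delta_k^{\rm P}\ge\eta_c\Delta_{\rm R}$. Thus $s_k^{\rm P}=d_k^B$. The other claims follow from (3.4) with $u=0$ and from $\|s_k^{\rm CP}\|\le\|s_k^{\rm P}\|$. ∎

Taking $W=H$ gives the estimates needed for the tests (2.1) and (2.2).

**LEMMA 3.4.** *Locally, the Newton step $d=d_k^H$ satisfies*

$$\Delta M_k^H(d)\ge\Delta M_k^H(s_k^{\rm CP})\ge0,\qquad\Delta M_k^H(d)\ge\tfrac18\lambda e_k^2,\tag{3.8}$$

$$M_k^H(d)=f^*+o(e_k^2),\qquad\phi(x_k+d)=f^*+O(e_k^2).\tag{3.9}$$

*Proof.* Apply (3.7) with $u=s_k^{\rm CP}-d$ and with $u=-d$, both of which are $O(e_k)$. This gives (3.8), since $M_k^H(s_k^{\rm CP})\le M_k^H(0)=\phi(x_k)$ and locally $\|d\|\ge e_k-E_k^H\ge e_k/2$.

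By (3.4) with $u=0$, we have $c_k+J_kd\ge0$ and $(c_k+J_kd)^Ty^*=0$. Hence

$$\begin{aligned}M_k^H(d)&=\mathcal L(x_k,y^*)+\nabla_x\mathcal L(x_k,y^*)^Td+\tfrac12d^TH_kd\\&=\mathcal L(x_k+d,y^*)+o(e_k^2)=f^*+o(e_k^2).\end{aligned}$$

The second equality is Taylor's theorem with $H_k-H_*=o(1)$. The third holds because $\mathcal L(\cdot,y^*)$ has value $f^*$ and gradient zero at $x^*$, while $x_k+d-x^*=o(e_k)$. Finally, Taylor's theorem for $f$ and $c$ and the Lipschitz continuity of $\|[\,\cdot\,]^-\|_1$ give $\phi(x_k+d)=M_k^H(d)+O(\|d\|^2)$. ∎

### 3.3. Local convergence with an (EQP) step.

We can now prove [10, Theorem 3.12].

**THEOREM 3.5** ((EQP) accelerator). *Under Assumption* 3.1 *there is a $\delta>0$ with the following property. Suppose that iteration $k_0-1$ of Algorithm* 2.1 *is successful, that $\|x_{k_0}-x^*\|<\delta$, and that the accelerator step is computed from* (EQP) *for all $k\ge k_0$. Then $x_k\to x^*$ Q-superlinearly and $y_k\to y^*$ R-superlinearly. In the Lipschitz case the rates are Q-quadratic and R-quadratic, respectively.*

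*Proof.* We first show that locally

$$s_k=d_k^H,\qquad[y_k^{\rm A}]_{\mathcal A}=\pi_k^H,\qquad[y_k^{\rm A}]_{\mathcal I}=0.\tag{3.10}$$

By Lemma 3.3, the equality constraints of (EQP) are $A_ks=0$, and by (3.2) its objective is strictly convex on this subspace. The vector $t=d_k^H-d_k^B$ belongs to the subspace, and it lies strictly inside the trust region because $t=O(e_k)$. The objective gradient at $t$ is $g_k+H_kd_k^H=A_k^T\pi_k^H$. Thus $t$ is the unique solution and $\pi_k^H$ is its unique multiplier vector. The candidate $\hat s_k=d_k^H$ passes the test (2.1) by (3.8), which proves (3.10).

Let $C>0$ be a constant for the $O(e_k^2)$ term in (3.9), and choose $\theta\in(0,\frac12]$ with $8(C\theta^2+\theta)\le\lambda(1-\eta_s)$. Take $\delta$ so small that every $\delta$-local iteration satisfies (3.8), (3.10), and

$$E_k^H\le\theta e_k,\qquad M_k^H(s_k)\ge f^*-\theta e_k^2,\qquad\phi(x_k+s_k)\le f^*+Ce_k^2.\tag{3.11}$$

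Suppose that iteration $k-1$ is successful and $e_k<\delta$. Then iteration $k$ starts with $\mathit{fails}=0$ and $\Delta_k^{\rm P}\ge\Delta_{\rm R}$, so it is $\delta$-local. Whether or not it succeeds, we have $x_{k+1}=x_k+s_k$, $e_{k+1}\le\theta e_k$, and $\Delta_{k+1}^{\rm P}\ge\eta_c\Delta_{\rm R}$. Iteration $k+1$ is therefore $\delta$-local too. If iteration $k$ fails, then $s_k\ne0$, and so $e_k>0$. In that case (2.2), (3.8), and (3.11) give

$$1-r_{k+1}=\frac{\phi(x_{k+1}+s_{k+1})-M_k^H(s_k)}{\Delta M_k^H(s_k)}\le\frac{C\theta^2e_k^2+\theta e_k^2}{\lambda e_k^2/8}\le1-\eta_s,$$

so that iteration $k+1$ succeeds.

Our supposition thus holds again at $k+1$ or at $k+2$. By induction from $k_0$, every iteration $k\ge k_0$ is $\delta$-local and sets $x_{k+1}=x_k+d_k^H$, and no two consecutive ones fail. Since $e_{k+1}\le E_k^H\le e_k/2$, we have $x_k\to x^*$, and Lemma 3.1 gives the Q-rates. For $k>k_0$, the vector $y_{k+1}$ equals $y_k^{\rm A}$ or $y_{k-1}^{\rm A}$. Hence $\|y_{k+1}-y^*\|\le e_{k-1}$ by (3.10) and (3.11), which gives the R-rates. ∎

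Unlike the statement in [10], Theorem 3.5 does not require $y_{k_0}$ to be near $y^*$. If $\|y_{k_0}-y^*\|<\delta$ does hold, the induction preserves this bound, and (d) is then needed only when $y_k$ is also near $y^*$.

We also recover [10, Lemma 3.13], which says that $y_k^{\rm F}=y_k^{\rm P}$ is an admissible choice. Indeed, the arguments for $W=B$ do not use (d). Lemma 3.3 and the optimality conditions for the predictor give $[y_k^{\rm P}]_{\mathcal I}=0$ and $[y_k^{\rm P}]_{\mathcal A}=\pi_k^B=y^*_{\mathcal A}+O(e_k)$.

### 3.4. Local convergence with an (EIQP) step.

Subproblem (EIQP) may have several solutions. As in [10], which follows S. M. Robinson [16] on this point, we select one of least norm; any fixed norm may be used. The next result is [10, Theorem 3.14], with the choice of multipliers made explicit.

**THEOREM 3.6** ((EIQP) accelerator). *Under Assumption* 3.1 *there is a $\delta>0$ with the following property. Suppose that iteration $k_0-1$ of Algorithm* 2.1 *is successful, that $\|x_{k_0}-x^*\|<\delta$, and that $s_k^{\rm A}$ is a least-norm solution of* (EIQP) *for all $k\ge k_0$. Then $x_k\to x^*$ Q-superlinearly. If $y_k^{\rm A}$ is chosen to have least norm whenever it is not unique, then $y_k\to y^*$ R-superlinearly. In the Lipschitz case the rates are Q-quadratic and R-quadratic, respectively.*

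*Proof.* The previous proof used the subproblem only through (3.10), and its conclusions about $x_k$ used only $s_k=d_k^H$. It therefore suffices to verify (3.10) locally. We apply Lemma 3.2 with $W=H$ and put $t=d-s_k^{\rm CP}=O(e_k)$.

First, $t$ is feasible. It lies strictly inside the trust region, and $c_k+J_kd\ge0$. For the descent constraint, take $u=-t$, so that $s_k^{\rm CP}=d+u$. Then $g_k+H_ks_k^{\rm CP}=A_k^T\pi+H_ku$, and (3.4) gives $z_k^TJ_ku=\|[A_ku]^-\|_1$. By (3.6),

$$p_k^Tt=-\big(\ell(u)+u^TH_ku\big)\le-\lambda\|t\|^2.\tag{3.12}$$

Thus $t$ is feasible, and by (3.7) it is a strict local minimizer.

Next, let $t+u$ be any feasible point with $0<\|u\|\le\nu$. The feasible set is convex, so it contains $t+\tau u$ for $0\le\tau\le1$. By (3.5), the objective on this segment equals

$$M_k^H(d)+\tau\ell(u)+\tfrac12\tau^2u^TH_ku,$$

whose derivative at $\tau=1$ is positive by (3.6). Hence $-u$ is a feasible descent direction at $t+u$, and this point is neither a local minimizer nor a first-order point. All solutions other than $t$ therefore lie farther than $\nu$ from $t$. Since $t=O(e_k)$, it is locally the unique solution of least norm. Consequently $\hat s_k=d$, and $s_k=d$ by (3.8).

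Finally, the constraints indexed by $\mathcal I$ are inactive at $t$, so $[y_k^{\rm A}]_{\mathcal I}=0$. If $\mu\ge0$ is the multiplier of the descent constraint, stationarity reads

$$A_k^T[y_k^{\rm A}]_{\mathcal A}=g_k+H_kd+\mu p_k=A_k^T\pi+\mu p_k.$$

If $t\ne0$, then (3.12) forces $\mu=0$, and so $[y_k^{\rm A}]_{\mathcal A}=\pi$. If $t=0$, then $z_k=0$ and $p_k=A_k^T\pi$. The possible multipliers are then $[y_k^{\rm A}]_{\mathcal A}=(1+\mu)\pi$ with $\mu\ge0$, and the one of least norm is again $\pi$. ∎

The statement in [10] gives no rule for choosing among multipliers, but one is needed for the conclusion about $y_k$. Suppose that $\mathcal A$ has $n$ elements. Then $A_k$ is invertible, so $d_k^B=d_k^H$, and (3.7) gives $s_k^{\rm CP}=d_k^H$. The case $t=0$ thus occurs at every iteration $k\ge k_0$. Using a fixed $\mu>0$ would give $y_k\to(1+\mu)y^*\ne y^*$.

## 4. Conclusions.

We have derived both local convergence theorems of [10] from the linear system (3.1) and the inequality (3.6). The inequality holds because strict complementarity and $\sigma>\|y^*\|_\infty$ keep the active multipliers away from both ends of $[0,\sigma]$. The model then grows linearly off the null space of the active constraints and quadratically along it. The argument also supplies two steps that are not written out in [10]: the acceptance test for the nonmonotone phase, and the exclusion of other small solutions of (EIQP).

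Related methods that follow a convex predictor with a second derivative step have been analyzed by Morales, Nocedal, and Wu [13], who use a line search, by Gould and Robinson [11], who remove the predictor trust region, and by Gould, Loh, and Robinson [7, 8], who use a filter. Identification of the active set without an accurate multiplier estimate, as in Lemma 3.3, is studied more generally by Oberlin and Wright [14]. Those papers concern different algorithms, and we make no claims about them here.
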